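# The dynamic curvature mean field game: global solutions, finite graphs and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the curvature mean field game of Bertucci and Rakotomalala, the nodes of a large geometric graph move on a Riemannian manifold and pay their own Ollivier curvature. The coupling contains $-\gamma\Delta\log m$, which has the same order as the diffusion. We prove that the undiscounted time-dependent game has a weak solution on every closed manifold, for every $\gamma>0$, every horizon, and all smooth data with positive initial density. At interior times, its density is Hölder continuous, and the solution is smooth wherever the density is positive. If $\gamma$ is below a constant depending only on the dimension, the density never vanishes. For every $\gamma$, this solution is a limit of approximate Nash equilibria of the game on finite graphs, provided the connection radius decreases slowly enough. Finally, it stays close to the uniform density on long-time average when the scalar curvature is constant, whereas certain closed three-manifolds carry time-periodic equilibria.

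## 1 Introduction

In this paper, we study how a large network evolves when each node tries to lower its own curvature.

Mean field games (MFG) were introduced by Lasry and Lions [LL07] and by Huang, Malhamé and Caines [HMC06]. Bertucci and Rakotomalala [BR24] used them to describe networks whose links are chosen by the players. Each player moves on a Riemannian manifold $(M,g)$ and is linked to those nearby. A distinctive feature of this model is that the Ollivier curvature [O09] of the graph survives in the limit. It becomes a weighted curvature built from the density $m$ of the nodes, and it can be used as a cost. This leads to the system

$$
\begin{cases}
-\partial_t v-\Delta v+\frac12|\nabla v|^2=V-\gamma\Delta\log m&\text{on }(0,T)\times M,\\
\partial_t m-\Delta m-\operatorname{div}(m\nabla v)=0&\text{on }(0,T)\times M,\\
m(0)=m_0,\qquad v(T)=G,
\end{cases}\tag{CMFG}
$$

where $\gamma>0$ and, in the model, $V$ is a multiple of the scalar curvature $R^g$.

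In [BR24], the stationary discounted version of this game is reduced to one elliptic equation. The time-dependent existence theorem of that paper concerns regularizing couplings and does not cover (CMFG). The passage from finite graphs to the limit game is left open there.

The difficulty is that the coupling is of top order. It is also not a potential, since its linearization $\mu\mapsto-\Delta(\mu/m)$ is not symmetric, and we shall see that it is not monotone in general. Existence results for local couplings, such as the logarithmic one [GP14], concern functions of $m$ alone. Couplings involving derivatives of $m$ were treated by minimization in stationary potential games [MS17]. The recent preprint [D26] studies a density-gradient feedback, which enters its analysis as a bounded forcing term. We know of no earlier global existence result for (CMFG).

Throughout, $M$ is closed and connected, of dimension $d$. The functions $V$ and $G$ are smooth, and $m_0$ is a smooth positive probability density. We prove three results.

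1. **Existence (Theorem 3.8).** For all $\gamma,T>0$, the system has a weak solution. For $0<t<T$, its density is Hölder continuous and the solution is smooth on $\{m>0\}$. We bound the dimension of $\{m=0\}$. This set is empty if $\gamma<\gamma_0(d)$, a threshold which does not depend on the manifold, the horizon or the data.
2. **Finite graphs (Theorem 4.1).** Let $V=\frac\gamma2R^g$. Consider $N$ players who pay the Ollivier curvature of the graph they actually form, with connection radius $\varepsilon_N\to0$ and $N\varepsilon_N^{4d+7}\ge1$. For every $\gamma>0$, our solution is a limit of approximate Nash equilibria of this game.
3. **Long times (Proposition 5.1 and Theorem 5.3).** If $V$ is constant, our solution is close to the uniform density on time average. However, for every $\gamma>0$ there is a closed three-manifold on which the game with $V=\frac\gamma2R^g$ has a unique stationary equilibrium together with non-stationary periodic ones.

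We do not prove uniqueness for (CMFG), smoothness up to $t=0$ and $t=T$, or convergence of arbitrary Nash equilibria. We also do not know whether $m$ can vanish when $\gamma$ is large.

The proof starts by writing the system as two viscous Hamilton–Jacobi equations running in opposite time directions. Similar changes of unknowns are classical for quadratic MFG [USG17], and appear in [A16] and, for nonlinear Schrödinger equations, in [DG96]. Here they leave a coupling which is quadratic in the gradients. For systems running in one time direction, such growth is handled by structure conditions and nonlinear test functions [S81, BF02]. Our main step is a forward-backward alternative, Lemma 3.6: at each scale, either the solution is regular or an upper bound on the density improves by a fixed factor. Its proof uses Moser's logarithmic estimate [M64].

The convergence of Ollivier curvature on random geometric graphs is due to [HLTK20], with developments in [GW23], [ALP23] for non-uniform densities, and [HB25] for scalar curvature. We need a version that is uniform in the position of a deviating player, and we prove it without optimizing the range of $\varepsilon_N$. Oscillating and periodic equilibria were obtained by bifurcation in [C17, CN18], for couplings which reward aggregation or involve two populations. Our cycles are produced by the geometry of the manifold.

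Section 2 presents the finite game and its limit. Section 3 solves (CMFG), Section 4 returns to finite graphs, and Section 5 treats long times. The appendix contains the curvature computation.

## 2 Curvature games on geometric graphs

### 2.1 The finite game

Given $x_1,\dots,x_N\in M$ and $\varepsilon>0$, set $d_{ij}=\operatorname{dist}(x_i,x_j)$. Join $i$ and $j$ by an edge of length $d_{ij}$ when $d_{ij}\le\varepsilon$. Let $\pi_i$ be the uniform probability on $\mathcal N_i=\{j:d_{ij}\le\varepsilon\}$, and let $\mathcal W_1^G$ be the Wasserstein distance for the shortest path metric. The Ollivier curvature of an edge is
$$\kappa_{ij}=1-\mathcal W^G_1(\pi_i,\pi_j)/d_{ij}.$$

**Definition 2.1** (Curvature of a node). With the weights of Hickok and Blumberg [HB25], we set
$$K_i=\frac{2(d+2)^2}{\varepsilon^4\,\#\mathcal N_i}\sum_{j\in\mathcal N_i}d_{ij}^2\,\kappa_{ij}.$$
Terms with $d_{ij}=0$ are taken to be zero. Since $\mathcal W_1^G(\pi_i,\pi_j)\le3\varepsilon$, we always have $|K_i|\le C\varepsilon^{-2}$.

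Player $i$ starts with law $m_0$ and chooses a progressively measurable drift $\xi^i_t\in T_{X^i_t}M$ with $\mathbb E\int_0^T|\xi^i_t|^2dt<\infty$. This means that
$$\varphi(X^i_t)-\int_0^t(\Delta\varphi+\xi^i_\tau\cdot\nabla\varphi)(X^i_\tau)\,d\tau$$
is a martingale for every smooth $\varphi$. Initial positions and noises are independent, and the drift may depend on the past of all players. The cost is
$$J_i=\mathbb E\Big[\int_0^T\Big(\frac12|\xi^i_t|^2+\frac\gamma2K_i(X^1_t,\dots,X^N_t)\Big)dt+G(X^i_T)\Big].$$

### 2.2 The curvature of a large graph

For a positive density $m$, let
$$\operatorname{Ric}^m=\operatorname{Ric}-2\nabla^2\log m,\qquad R^m=R^g-2\Delta\log m.$$

**Proposition 2.2.** *Let $X^2,\dots,X^N$ be independent with density $m$, and suppose that $N\varepsilon^{4d+7}\ge1$. For $\varepsilon$ small enough,*
$$\mathbb E\sup_{x\in M}\big|K_1(x,X^2,\dots,X^N)-R^m(x)\big|\le C\varepsilon .$$
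*The constant and the smallness condition depend only on $M$ and a bound for $\|\log m\|_{C^4}$.*

The proof is in the appendix.

### 2.3 The mean field game system

Replacing $K_i$ by $R^m$ gives (CMFG) with $V=\frac\gamma2R^g$. Both $R^g-\Delta\log m$ and $R^g-2\Delta\log m$ occur as costs in [BR24]. Section 3 covers both, since $V$ and $\gamma$ are arbitrary there.

**Definition 2.3** (Weak solution). A weak solution of (CMFG) is a pair $(v,m)$ such that:

- $m\in C([0,T];L^1)$ is a flow of probability densities;
- $v$ and $\log m$ belong to $L^2(0,T;H^1)$, and to $C([0,T];L^p)$ for all $p<\infty$;
- $\iint m(|\nabla v|^2+|\nabla\log m|^2)<\infty$;
- both equations hold in the sense of distributions, $m(0)=m_0$, and $v(T)=G$.

## 3 Existence of equilibria on closed manifolds

We use standard linear parabolic estimates [L96]. We write $P_h=e^{h\Delta}$ and recall that $\|P_h\operatorname{div}Y\|_1\le Ch^{-1/2}\|Y\|_1$.

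### 3.1 A change of unknowns and a truncated system

Set
$$s=\sqrt{1+\gamma},\qquad \delta=s^{-2},\qquad k=1-\delta=\gamma\delta,\qquad\sigma=\frac{s-1}{s+1},$$
so that $\delta,k,\sigma\in(0,1)$. Introduce
$$f=-\log m,\qquad\theta=\frac{f-v}{s},\qquad U=\delta V,\qquad D=|\nabla f|^2+|\nabla\theta|^2.$$
We take $st$ as the new time and still call the horizon $T$. A direct computation turns the equations of (CMFG) into
$$\partial_tf+\nabla\theta\cdot\nabla f=\Delta\theta,\qquad\partial_t\theta+\tfrac12D=\Delta f+W+U,\tag{3.1}$$
with $W=\frac k2|\nabla f|^2$. The first equation says that $\partial_tm+\operatorname{div}(m\nabla\theta)=0$.

For any function $W$, system (3.1) is equivalent to the following system for $a=f+\theta$ and $b=f-\theta$:
$$\partial_ta-\Delta a+\tfrac12|\nabla a|^2=W+U=-\partial_tb-\Delta b+\tfrac12|\nabla b|^2.\tag{3.2}$$
Note that $|\nabla a|^2+|\nabla b|^2=2D$. In terms of $A=e^{-a/2}$ and $B=e^{-b/2}$, we have $m=AB$, $\theta=\log(B/A)$ and
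$$(\partial_t-\Delta)A=-\tfrac12(W+U)A,\qquad(-\partial_t-\Delta)B=-\tfrac12(W+U)B.\tag{3.3}$$
With $\Gamma=e^{-G/(s+1)}$, the boundary conditions become
$$A(0)B(0)=m_0,\qquad B(T)=\Gamma A(T)^\sigma.\tag{3.4}$$
The second one is equivalent to $\theta(T)=(f(T)-G)/s$.

**Definition 3.1.** A *relaxed solution* is a smooth solution of (3.1) and (3.4) on $[0,T]\times M$, for some $W$ with $0\le W\le\frac k2|\nabla f|^2$.

The upper bound on $W$ gives
$$\partial_t\theta+\tfrac\delta2D\le\Delta f+U,\tag{3.5}$$
and the lower bound gives
$$A(t+h)\le e^{Ch}P_hA(t),\qquad B(t)\le e^{Ch}P_hB(t+h).\tag{3.6}$$

**Lemma 3.2.** *For each $n\ge1$, there is a relaxed solution with*
$$W=W_n:=\frac{\frac k2|\nabla f|^2}{1+\frac k{2n}|\nabla f|^2}.$$

*Proof.* Let $q\in C([0,T]\times M)$ with $0\le q\le n$, and consider (3.3) with $q$ in place of $W$. Denote the solution operators by $\mathcal F:A(0)\mapsto A(T)$ and $\mathcal B:B(T)\mapsto B(0)$. Conditions (3.4) say that $\log B(T)$ is a fixed point of
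$$\varphi\mapsto\log\Gamma+\sigma\log\mathcal F\big(m_0/\mathcal Be^{\varphi}\big).$$
A positive linear operator does not increase the sup distance between logarithms. This map is therefore a $\sigma$-contraction of $C(M)$. It follows that there is a unique positive solution $(A,B)$, that it depends continuously on $q$ in sup norm, and that $|a|+|b|\le C_n$.

Interior estimates bound $A$ in $W^{2,1}_p([T/2,T]\times M)$ for all $p<\infty$. Through (3.4), they bound $B$, and then $A$, in $W^{2,1}_p([0,T]\times M)$. Thus $\nabla f$ is bounded in a Hölder space, and $q\mapsto W_n$ is continuous and compact. Schauder's theorem gives a fixed point. Repeating the same loop with Schauder estimates shows that it is smooth. ∎

### 3.2 Global estimates

From now on, constants do not depend on the relaxed solution. Let
$$\mathcal E(t)=\int_M(1+m)D.$$

We begin with a variant of the Lasry–Lions computation. Since $\int m\Delta f=\int m|\nabla f|^2$, we have $\frac d{dt}\int m\theta=\int m(\frac12D+W+U)$. Let $\rho$ be a flow of positive probability densities with $\partial_t\rho+\operatorname{div}Y=0$. Integrating (3.5) against $\rho$ and using Young's inequality, we obtain
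$$\frac d{dt}\int\theta(m-\rho)\ge\int\Big(\frac m2+\frac{\delta\rho}4\Big)D-\frac1\delta\int\frac{|Y|^2+|\nabla\rho|^2}{\rho}+\int U(m-\rho).\tag{3.7}$$
Moreover $(f+\log\rho)(m-\rho)\le0$, so the terminal condition gives
$$\int\theta(T)\big(m(T)-\rho(T)\big)\le2\|G+\log\rho(T)\|_\infty.\tag{3.8}$$
Choosing $\rho\equiv m_0$, we get
$$c\int_0^t\mathcal E\le\int\theta(t)\big(m(t)-m_0\big)+Ct,\qquad\int_0^T\mathcal E\le C.\tag{3.9}$$

**Lemma 3.3.** *Let $0<\lambda<1/(2\gamma)$. Every relaxed solution satisfies $B\le C$, $A(t)\le Ct^{-C}$, and*
$$\sup_t\int\big(m^{-\lambda}+e^{c(|a|+|b|)}\big)+\iint m^{-\lambda}D\le C.$$

*Proof.* Let $\mu=\sqrt{\lambda+\lambda^2}$, $\Phi_\pm=e^{\lambda f\pm\mu\theta}$ and $I_\pm=\int\Phi_\pm$. By (3.1) and integration by parts,
$$I_\pm'=\mp\mu\int\Phi_\pm\Big[\big(\lambda+\tfrac12\big)D\pm2\mu\nabla f\cdot\nabla\theta-W-U\Big].$$
We have $W\le\frac k2|\nabla f|^2$ and
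$$\big(\lambda+\tfrac12\big)\big(\lambda+\tfrac\delta2\big)-\mu^2=\tfrac\delta4(1-2\gamma\lambda)>0.$$
Hence the bracket is at least $cD-C$. Gronwall's lemma yields
$$\sup_tI_-+\iint\Phi_-D\le CI_-(T),\qquad\sup_tI_++\iint\Phi_+D\le CI_+(0).$$

The terminal condition gives $I_-(T)\le C\int m(T)^{\mu/s-\lambda}$. The exponent lies in $(0,1)$, because $\gamma\lambda<1$ and $\mu<\lambda+\frac12$. Thus $I_-(T)\le C$.

Next, $e^{-\mu a}=\Phi_-m^{\lambda+\mu}$. With $p=2\mu/(1+\lambda+\mu)\in(0,1)$, this implies $A^p\le\Phi_-+m$, and so $\int A(t)^p\le C$. By (3.6),
$$\|A(t)\|_\infty\le Ct^{-d/2}\|A(t/2)\|_1\le Ct^{-d/2}\|A(t/2)\|_\infty^{1-p}.$$
The finite number $Z=\sup_tt^{d/2p}\|A(t)\|_\infty$ therefore satisfies $Z\le CZ^{1-p}$, so $Z\le C$. Now (3.4) and (3.6) give $B\le C$, and consequently
$$I_+(0)=\int m_0^{-\lambda-\mu}B(0)^{2\mu}\le C.$$
We conclude using $2m^{-\lambda}\le\Phi_++\Phi_-$ and, for small $c$, $e^{c(|a|+|b|)}\le m+\Phi_++\Phi_-$. ∎

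The next lemma excludes boundary layers.

**Lemma 3.4.** *As $h\to0$, we have $\int_0^h\mathcal E+\int_{T-h}^T\mathcal E\to0$, uniformly over relaxed solutions.*

*Proof. Initial time.* Write $\theta=(f-f_0)-(b-f_0)$ with $f_0=-\log m_0$. Choose $C_0$ such that $b-f_0+C_0\ge0$. Since $(f-f_0)(m-m_0)\le0$,
$$\int\theta(m-m_0)\le\int(b-f_0+C_0)(m_0-m)_+\le C\|m-m_0\|_1^{1/2}.$$
The last step uses the $L^2$ bound on $b$ and the inequality $(m_0-m)_+\le\|m_0\|_\infty$.

By the continuity equation and (3.9), $\|P_\tau(m(t)-m_0)\|_1\le C\sqrt{t/\tau}$. Also
$$\|(1-P_\tau)(m(t)-m_0)\|_1\le C\sqrt\tau\,\|\nabla(m(t)-m_0)\|_1\le C\sqrt{\tau(1+\mathcal E(t))}.$$
Optimizing in $\tau$ and returning to (3.9), we find
$$\int_0^t\mathcal E\le C\big(t+t\mathcal E(t)\big)^{1/8}+Ct.$$
Since $\int_0^T\mathcal E\le C$, some $t\in[h,\sqrt h]$ satisfies $t\mathcal E(t)\le C/|\log h|$. This proves the claim near $0$.

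*Terminal time.* Let $t=T-\tau\ge T/2$. The functions $A$ and $m$ are bounded on $[T/2,T]$. By (3.5),
$$c\int_t^T\mathcal E\le\int\big(\theta(t)-\theta(T)\big)+C\tau.$$
From (3.4), (3.6) and Hölder's inequality,
$$\theta(T)\ge\log\Gamma-(1-\sigma)\log P_\tau A(t)-C\tau,\qquad B(t)\le e^{C\tau}\,\Gamma\,\big(P_{2\tau}A(t)\big)^\sigma.$$
With $A=A(t)$, it follows that
$$\theta(t)-\theta(T)\le\sigma\log\frac{P_{2\tau}A}A+(1-\sigma)\log\frac{P_\tau A}A+C\tau.$$
Take $\beta\in(0,1)$ so small that Lemma 3.3 bounds $\int A^{-2\beta}$. Using $\log x\le C|x-1|^\beta$ and the Cauchy–Schwarz inequality,
$$\int\log\frac{P_\tau A}A\le C\|P_\tau A-A\|_2^\beta\le C\big(\tau\mathcal E(T-\tau)\big)^{\beta/2}.$$
The same holds for $P_{2\tau}$. We choose $\tau\in[h,\sqrt h]$ as before. ∎

### 3.3 Local estimates

Let $|z-z'|=\max(|t-t'|^{1/2},\operatorname{dist}(x,x'))$ be the parabolic distance. Its balls $Q_r(z)$ extend into both the past and the future. We only use balls contained in $(0,T)\times M$, with $r\le r_0$ for a small $r_0=r_0(M,V,\gamma)$.

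System (3.2) is invariant under adding separate constants to $a$ and $b$. Parabolic rescaling brings $Q_r(z)$ to $Q_1=(-1,1)\times B_1$ and replaces $U$ by $r^2U$. By our choice of $r_0$, the rescaled metric is $C^2$-close to the Euclidean one in normal coordinates.

We call a constant *universal* if it depends only on $d$ and an upper bound for $\gamma$. All constants in the next two lemmas, except $r_0$, are universal.

Define
$$\phi(x)=x+2e^{-x/2}-2.$$
This function satisfies $\phi(x)\ge c\min(|x|,x^2)$, and the reverse inequality holds, with another constant, on any half-line $x\ge-C$. We measure oscillations by
$$X(z,r)=r^2\|U\|_\infty+\inf_{c_1,c_2\in\mathbb R}\frac1{|Q_r(z)|}\int_{Q_r(z)}\big(\phi(a-c_1)+\phi(b-c_2)\big).$$

**Lemma 3.5** (Small oscillation). *There is $\epsilon_0>0$ such that, if $X(z,r)\le\epsilon_0$, then on $Q_{r/4}(z)$*
$$D\le Cr^{-2},\qquad|f(z')-f(z'')|\le C\big(|z'-z''|/r\big)^{1/2}.$$

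*Proof.* Rescale so that $r=1$ and $z=0$, and normalize the optimal constants to $c_1=c_2=0$. Let $\epsilon=X(0,1)$, and suppose that $\epsilon\le1$.

*Step 1: decay of $X$.* We have $\int_{Q_1}(A+B)\le C$ and $\int_{Q_1}(|a|+|b|)\le C\sqrt\epsilon$. Since $W\ge0$, the mean value inequality for subsolutions of (3.3) gives $A,B\le C$ on $Q_{3/4}$.

Because $\phi''+\frac12\phi'=\frac12$, on $Q_{3/4}$ we have
$$(\partial_t-\Delta)\phi(a)+(-\partial_t-\Delta)\phi(b)=(2-A-B)(W+U)-D\le-\delta D+C\epsilon.$$
Testing with a cutoff gives $\int_{Q_{1/2}}D\le C\epsilon$.

On $Q_{1/2}$, write $a=a_1+a_2$, where $a_1$ solves the heat equation and $a_2$ vanishes on the parabolic boundary. The source of $a_2$ has $L^1$ norm at most $C\epsilon$. Hence $\|a_2\|_q\le C\epsilon$ for $q=1+1/d$, and $\|a_1\|_1\le C\sqrt\epsilon$.

Let $\tau\le1/4$. Interior estimates give $|a_1(0)|\le C$, and $|a_1-a_1(0)|\le C\tau\sqrt\epsilon$ on $Q_\tau$. Since $a-a_1(0)\ge-C$ and $1<q\le2$,
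$$\phi(a-a_1(0))\le C|a_1-a_1(0)|^2+C|a_2|^q\quad\text{on }Q_\tau.$$
The same argument applies to $b$ with time reversed. Therefore
$$X(0,\tau)\le C\tau^2\epsilon+C\tau^{-d-2}\epsilon^q.$$
For a small universal $\tau$, we conclude that $X(0,\tau)\le\tau\epsilon$ whenever $\epsilon$ is below a universal threshold.

*Step 2: Hölder bound.* For $z'\in Q_{3/4}$ we have $X(z',1/4)\le C\epsilon_0$. If $\epsilon_0$ is small, Step 1 can be iterated around $z'$, and gives $X(z',\rho)\le C\rho$ for $\rho\le1/4$. The mean oscillations of $a$ and $b$ on $Q_\rho(z')$ are then at most $C\sqrt\rho$. By Campanato's theorem, $a$ and $b$ have bounded $\frac12$-Hölder seminorms on $Q_{1/2}$.

*Step 3: gradient bound.* Let $z_1$ maximize $(\frac12-|z'|)D(z')^{1/2}$ over $\overline{Q}_{1/2}$, and set $L=D(z_1)^{1/2}$. If the maximum is at most $2$, we are done. Otherwise $D^{1/2}\le2L$ on $Q_{\vartheta/L}(z_1)$ for every $\vartheta\le1$. On that ball, the interior gradient estimate for the heat equation and Step 2 give
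$$L\le C(L/\vartheta)^{1/2}+C\vartheta L.$$
A small choice of $\vartheta$ bounds $L$, and hence the maximum. ∎

Now set
$$I(z,r)=\inf_{Q_r(z)}a+\inf_{Q_r(z)}b,$$
so that $m\le e^{-I(z,r)/2}$ on $Q_r(z)$.

**Lemma 3.6** (Regularity or decay). *There is $\eta\in(0,\frac12)$ such that, if $r_0$ is small enough, at least one of the following holds for each $Q_r(z)$:*

1. *$X(z,\rho)\le\epsilon_0$ for some $\rho\in[\eta r,r]$;*
2. *$I(z,\eta r)\ge I(z,r)+\eta$.*

*Proof.* Suppose not. After rescaling, we obtain $\eta_j\to0$ and solutions $(a_j,b_j)$ on $Q_1$ for which both alternatives fail. Their metrics converge in $C^2$ to the Euclidean one, $\|U_j\|_\infty\le\eta_j$, and $\delta_j$ is bounded below. Normalize $\inf_{Q_1}a_j=\inf_{Q_1}b_j=0$. The infima of $a_j$ and $b_j$ over $Q_{\eta_j}$ are then smaller than $\eta_j$.

*Step 1: each unknown vanishes on one side of $t=0$.* The function $1-A_j$ takes values in $[0,1]$ and satisfies $(\partial_t-\Delta)(1-A_j)\ge-\eta_j$. It is at most $\eta_j$ at a point tending to $0$. The lower bound for the Dirichlet heat kernel of $B_1$ shows that $\int_{B_{1/2}}(1-A_j(t))\to0$, locally uniformly for $t\in(-1,0)$. So $a_j(t)\to0$ in measure on $B_{1/2}$, locally uniformly for these times. Likewise, $b_j(t)\to0$ in measure, locally uniformly for $t\in(0,1)$.

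*Step 2: energy bound.* Let $\chi$ be a radial nonincreasing cutoff supported in $B_{1/2}$, constant on $B_{1/4}$, and normalized by $\int\chi^2=1$. The Poincaré inequality holds with the weight $\chi^2$ [M64]. By (3.5), the function $y(t)=\int\chi^2\theta_j$ satisfies
$$y'+c\int\chi^2D_j\le C.$$
For large $j$ and $t\in[-\frac34,-\frac14]$, we have $\theta_j\le a_j/2\le1$ on a set of $\chi^2$-measure at least $\frac12$. The Poincaré inequality gives $y'\le C-c(y-1)_+^2$ on this interval. This forces $y(-\frac14)\le C$. The symmetric argument, using $b_j$, gives $y(\frac14)\ge-C$. Hence
$$\int_{-1/4}^{1/4}\int\chi^2D_j\le C.$$

By (3.2), $\int\chi^2a_j$ has bounded variation on $[-\frac14,\frac14]$. At some time in $[-\frac14,-\frac18]$ the energy is bounded, and Step 1 and the Poincaré inequality then bound this mean. It follows that $a_j$ is bounded in $L^2((-\frac14,\frac14)\times B_{1/4})$. So is $b_j$, by symmetry.

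*Step 3: the limit vanishes to high order at $t=0$.* Pass to weak limits $a,b\ge0$, and let $u=a+b$. By Step 1, $a-b=\operatorname{sgn}(t)u$. The limit of (3.5) gives
$$\partial_t\big(\operatorname{sgn}(t)u\big)\le\Delta u.$$
Testing with $\zeta(x)(h-|t|)_+$, where $\zeta\ge0$ is a cutoff, we obtain
$$\int_{-h}^h\!\int u\,\zeta\le h\int_{-h}^h\!\int u\,|\Delta\zeta|.$$
Apply this with $d+2$ nested cutoffs between $B_{1/8}$ and $B_{1/4}$, and take $h=\rho^2$ with $\rho\le\frac18$. The result is $\int_{Q_\rho}u\le C\rho^{2d+4}$.

Since $\phi(x)\le x$ for $x\ge0$, we get $\limsup_jX_j(0,\rho)\le C\rho^{d+2}$. For a fixed small $\rho$ and large $j$, the first alternative holds. This is a contradiction. ∎

**Proposition 3.7.** *There is a universal $\alpha\in(0,\frac12]$ with the following property. For each $t_0>0$, every relaxed solution satisfies, on $[t_0,T-t_0]\times M$,*
$$|m(z)-m(z')|\le C|z-z'|^\alpha,\qquad D^{1/2}\le Cm^{-1/\alpha}.$$
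*Here $C$ depends on $t_0$ and the data.*

*Proof.* Set $\alpha=\min\{\frac12,\ \eta/(2\log\frac1\eta)\}$. Fix $z$, let $r_1=\min(r_0,\sqrt{t_0/2})$, and put $r_j=\eta^{j-1}r_1$. Lemma 3.3 gives $I(z,r_1)\ge-C$.

Let $i$ be the first index for which alternative 1 holds on $Q_{r_i}(z)$. It exists because $I(z,r)\le a(z)+b(z)$. For $j\le i$ we have $I(z,r_j)\ge(j-1)\eta-C$, and therefore
$$m\le Cr_j^\alpha\quad\text{on }Q_{r_j}(z).\tag{3.10}$$
Lemma 3.5 now gives $D(z)^{1/2}\le C/r_i\le Cm(z)^{-1/\alpha}$.

If $|z'-z|<\eta r_i/4$, the same lemma gives
$$|m(z')-m(z)|\le Cr_i^\alpha\big(|z'-z|/r_i\big)^{1/2}\le C|z'-z|^\alpha.$$
At larger distances, (3.10) and the bound on $m$ show that both $m(z)$ and $m(z')$ are at most $C|z'-z|^\alpha$. ∎

### 3.4 Analysis of the curvature mean field game

We can now state our main result.

**Theorem 3.8.** *Let $M$ be a closed connected Riemannian manifold of dimension $d$, and let $\gamma,T>0$. Let $V$ and $G$ be smooth, and let $m_0$ be a smooth positive probability density. Then (CMFG) has a weak solution with the following properties, where $\alpha>0$ depends only on $d$ and an upper bound for $\gamma$.*

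1. *The density is locally $\alpha$-Hölder continuous in $(0,T)\times M$ for the parabolic distance. On the open set $\{m>0\}$ the solution is smooth, and $|\nabla v|+|\nabla\log m|\le Cm^{-1/\alpha}$, with $C$ locally bounded in $t\in(0,T)$.*
2. *For every $t\in(0,T)$, the set $\Sigma_t=\{m(t)=0\}$ is empty or has upper Minkowski dimension at most $d-\frac\alpha{2\gamma}$. For almost every $t$, it is empty if $d\le2$ and has Hausdorff dimension at most $d-2$ if $d\ge3$.*
3. *There is $\gamma_0(d)>0$ such that, if $\gamma<\gamma_0(d)$, then $m>0$ and the solution is smooth on all of $(0,T)\times M$.*

*Proof.* Take the solutions of Lemma 3.2, and fix $0<\lambda<1/(2\gamma)$.

*Interior convergence.* By Proposition 3.7, along a subsequence $m_n\to m$ locally uniformly in $(0,T)\times M$. Fatou's lemma gives $\int m(t)^{-\lambda}\le C$ for every $t\in(0,T)$. Thus $\Omega=\{m>0\}$ has full measure on each time slice.

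On compact subsets of $\Omega$, the functions $a_n$ and $b_n$ are bounded below and have bounded sum. Their gradients are bounded by Proposition 3.7. By linear estimates and a further extraction, they converge locally uniformly in $\Omega$, together with their spatial gradients. The limit solves (3.2) there with $W=\frac k2|\nabla f|^2$, and is smooth by bootstrap. This proves assertion 1.

*Strong convergence.* On $[t_0,T-t_0]\times M$, the densities $m_n$ are bounded, and
$$\iint D_n^{1+\alpha\lambda/2}\le C\iint m_n^{-\lambda}D_n\le C.$$
Together with Lemma 3.4, this shows that
$$(1+m_n)D_n\ \text{ is uniformly integrable on }(0,T)\times M.\tag{3.11}$$
By Vitali's theorem, $\nabla a_n$ and $\nabla b_n$ converge in $L^2$, and all nonlinear terms in (3.2) converge in $L^1$. The flux $m_n\nabla\theta_n$ converges in $L^1$ locally in time. Both equations therefore pass to the limit in the sense of distributions.

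*Boundary conditions.* By Lemma 3.3 and almost everywhere convergence, $a_n(T/2)$ converges in $L^1$. Since $P_h$ contracts $L^1$, the sequence $a_n$ converges in $C([T/2,T];L^1)$. Through (3.4), $b_n$ then converges in $C([0,T];L^1)$, and finally so does $a_n$. The exponential bound of Lemma 3.3 improves this to $C([0,T];L^p)$ for all $p<\infty$. In particular, the boundary conditions hold in the limit.

The limit $m(t)$ has mass one for every $t$. For $t>0$ this follows from the upper bound on $m_n(t)$, and for $t=0$ from $m(0)=m_0$. Scheffé's lemma then gives $m_n\to m$ in $C([0,T];L^1)$. So $(v,m)$ is a weak solution.

*The vacuum set.* On the $r$-neighbourhood of $\Sigma_t$, we have $m(t)\le Cr^\alpha$. This neighbourhood thus has volume at most $Cr^{\alpha\lambda}$. Letting $\lambda\to1/(2\gamma)$ gives the Minkowski bound. In particular, $\Sigma_t$ is empty if $\alpha>2\gamma d$. Assertion 3 follows with $\gamma_0=\alpha_1/(2d)$, where $\alpha_1$ is the exponent valid for all $\gamma\le1$.

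Finally, Lemma 3.3 and Fatou's lemma show that $m(t)^{-\lambda/2}\in H^1$ for almost every $t$. This function tends to $+\infty$ at every point of $\Sigma_t$. For $d\ge3$, it follows that $\Sigma_t$ has zero capacity, and hence Hausdorff dimension at most $d-2$. For $d\le2$, the Sobolev inequality makes every negative power of $m(t)$ integrable. A Hölder function with this property has no zero. ∎

## 4 From the mean field game to finite graphs

We return to the original time variable. The limit cost $R^m$ may be singular, so we take the players' strategies from the truncated system. The truncation only lowers the running cost, which is the direction needed to bound the gain of a deviating player.

**Theorem 4.1.** *Under the assumptions of Theorem 3.8, take $V=\frac\gamma2R^g$ and let $(v,m)$ be the solution constructed there. Let $\varepsilon_N\to0$ with $N\varepsilon_N^{4d+7}\ge1$. There are smooth feedbacks $\xi^N(t,x)$, converging to $-\nabla v$ in $L^2$, such that the following holds when every player in the game of Section 2.1 uses $\xi^N(t,X^i_t)$.*

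1. *The largest gain that a player can obtain by deviating tends to zero as $N\to\infty$.*
2. *The cost of each player tends to $\int v(0)\,m_0$.*
3. *The empirical measures satisfy $\sup_t\mathbb E\,\mathcal W_1\big(\frac1N\sum_i\delta_{X^i_t},m(t)\big)\to0$.*

*Proof.* The smooth pair $(v_n,m_n)$ solves (CMFG), except that the right side of the first equation is
$$\tfrac\gamma2R^{m_n}-H_n,\qquad H_n=s^2\big(\tfrac k2|\nabla f_n|^2-W_n\big).$$
We have $0\le H_n\le\frac\gamma2D_n$, and $m_nH_n\to0$ almost everywhere. By (3.11), $\iint m_nH_n\to0$.

Suppose that all players except the first use the feedback $-\nabla v_n$. At time $t$, their positions are independent with density $m_n(t)$, whatever the first player does. Proposition 2.2 is uniform in the position of that player. We may thus replace $K_1$ by $R^{m_n(t)}(X^1_t)$ in $J_1$, with an error at most $C_n\varepsilon_N$. Itô's formula for $v_n(t,X^1_t)$ then gives, for every admissible $\xi^1$,
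$$\Big|J_1-\int v_n(0)m_0-\mathbb E\int_0^T\Big(\tfrac12\big|\xi^1_t+\nabla v_n(t,X^1_t)\big|^2+H_n(t,X^1_t)\Big)dt\Big|\le C_n\varepsilon_N.$$
The expectation is always nonnegative. It equals $\iint m_nH_n$ when $\xi^1=-\nabla v_n$. Hence no deviation gains more than
$$\iint m_nH_n+2C_n\varepsilon_N.$$

Choose $n=n(N)\to\infty$ so slowly that Proposition 2.2 applies and $C_n\varepsilon_N\to0$. Set $\xi^N=-\nabla v_{n(N)}$. This gives assertions 1 and 2. Assertion 3 follows from the convergence of $m_n$ in $C([0,T];L^1)$, since on a compact space empirical measures converge in mean for $\mathcal W_1$, uniformly over the sampled law. ∎

## 5 An instructive example: equilibria which never settle

Consider smooth solutions of the two equations of (CMFG) on $\mathbb R\times M$, with $m$ a positive probability density. We call such a solution *stationary*, or *periodic*, if $(m,\nabla v)$ has that property in time.

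There is always exactly one stationary solution, up to adding a constant to $v$. Indeed, $\operatorname{div}(m\nabla\theta)=0$ forces $\nabla\theta=0$. Then (3.1) reduces to
$$\Delta f-\tfrac\delta2|\nabla f|^2+U=c\tag{5.1}$$
for a constant $c$. This says that $m^{\delta/2}$ is the positive ground state of $-\frac2\delta\Delta+U$.

### 5.1 Constant scalar curvature

**Proposition 5.1.** *Suppose that $V$ is constant, and let $\bar m$ be the uniform density. The solution of Theorem 3.8 satisfies*
$$\int_0^T\|m(t)-\bar m\|_1^2\,dt\le C,$$
*with $C$ independent of $T$. Moreover, every periodic solution is stationary.*

*Proof.* Apply (3.7) and (3.8) with $\rho(t)=\bar m+(1-t)_+(m_0-\bar m)$. The last term of (3.7) vanishes, and the preceding one vanishes for $t>1$. Thus $\iint mD\le C$, independently of $T$, for every relaxed solution. The Poincaré inequality gives $\|m-\bar m\|_1^2\le C\int mD$, and we pass to the limit.

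A periodic solution, restricted to a whole number of periods, is a relaxed solution whose data do not depend on that number, up to a constant in $G$. The same bound therefore forces $D=0$. ∎

### 5.2 Periodic equilibria

For positive functions $\rho_1,\rho_2$ on $\mathbb S=\mathbb R/2\pi\mathbb Z$, define
$$\mathcal A_iq=\big(\rho_i^{-1}(\rho_iq)'\big)',$$
acting on functions of zero mean. These operators will appear when we linearize the game. Each has negative spectrum, but their product need not have positive spectrum.

**Lemma 5.2.** *There are smooth positive $\rho_1,\rho_2$ and $\omega_0>0$ such that $-\omega_0^2$ is an algebraically simple eigenvalue of $\mathcal A_1\mathcal A_2$, while $-j^2\omega_0^2$ is not an eigenvalue for any integer $j\ge2$.*

*Proof.* Let $x_j=j\pi/4$. Take a smooth $\pi$-periodic function $\psi$ which, modulo $\pi$, attains its maximum only at $x_1$ and its minimum only at $x_2$. For $L>0$, set
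$$\rho_1=e^{L\psi},\qquad\rho_2=e^{L\psi(\cdot-\pi/2)}.$$
Let $\nu_1,\nu_2,\nu_3,\nu_4$ be the probability densities proportional to $\rho_1,\rho_1^{-1},\rho_2,\rho_2^{-1}$, and put $\nu_0=\nu_4$. As $L\to\infty$, $\nu_j$ converges to $\frac12(\delta_{x_j}+\delta_{x_j+\pi})$.

Write $L^2_0(\nu)$ for the functions in $L^2(\nu)$ with zero $\nu$-mean. Define $S_j:L^2_0(\nu_{j-1})\to L^2_0(\nu_j)$ by letting $S_j\varphi$ be the primitive of $\varphi\nu_{j-1}$ with zero $\nu_j$-mean. Integrating four times shows that the $\mathcal A_i$ are invertible and that
$$(\mathcal A_1\mathcal A_2)^{-1}(\varphi\nu_0)=c_L\,\nu_0\,S\varphi,\qquad S=S_4S_3S_2S_1,\quad c_L>0.$$

Let $e_j=\operatorname{sgn}\cos(\cdot-x_j)$, a unit vector of $L^2_0(\nu_j)$. Take a unit vector $\varphi\in L_0^2(\nu_{j-1})$. All errors below are uniform in $\varphi$. Outside small fixed arcs around $x_{j-1}$ and $x_{j-1}+\pi$, the measure $\varphi\nu_{j-1}$ has total variation $o(1)$. Its masses on those two arcs are $\pm\frac12\langle\varphi,e_{j-1}\rangle+o(1)$.

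The primitive of this measure has oscillation at most $1$. Its values near $x_j$ exceed its values near $x_j+\pi$ by $\frac12\langle\varphi,e_{j-1}\rangle+o(1)$. Thus
$$S_j\varphi=\tfrac14\langle\varphi,e_{j-1}\rangle e_j+o(1)\quad\text{in }L^2(\nu_j).$$
Since $e_4=-e_0$, we obtain, in operator norm,
$$S=-\tfrac1{256}\langle\cdot,e_0\rangle e_0+o(1).$$

For $L$ larger than some $L_0$, the operator $S$ therefore has exactly one eigenvalue near $-1/256$. This eigenvalue is algebraically simple, and hence real. The rest of the spectrum tends to $0$. We obtain a simple eigenvalue $-\omega_L^2$ of $\mathcal A_1\mathcal A_2$, which is real analytic in $L>L_0$.

For each fixed $j\ge2$, the operator $\mathcal A_1\mathcal A_2+j^2\omega_L^2$ is invertible when $L$ is large. By the analytic Fredholm theorem, it is invertible for all but countably many $L>L_0$. We choose $L$ outside the union of these countable sets. ∎

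**Theorem 5.3.** *For every $\gamma>0$, there is a closed Riemannian three-manifold on which the game with $V=\frac\gamma2R^g$ has smooth non-stationary periodic solutions. These can be taken arbitrarily close to the unique stationary solution.*

*Proof. Step 1: the manifold.* Take $\rho_1,\rho_2$ from Lemma 5.2. Since $\delta\ne1$, there are smooth functions $\beta,f_*$ on $\mathbb S$ with
$$\beta-f_*=\log\rho_1,\qquad\beta-\delta f_*=\log\rho_2.$$
On $\mathbb R^3$, consider the metric
$$g=dx^2+e^{\beta+\chi}dy^2+e^{\beta-\chi}dz^2,\qquad\chi=\chi(x).$$
For functions of $x$, we have $\Delta u=u''+\beta'u'$. The scalar curvature is
$$R^g=-2\beta''-\tfrac32\beta'^2-\tfrac12\chi'^2.$$
Here $U=\frac k2R^g$. So $f_*$ satisfies (5.1) exactly when $\chi'^2=F-4c/k$, where $F$ is a smooth periodic function determined by $\beta$ and $f_*$.

For $c$ very negative, we may take $\chi'=\sqrt{F-4c/k}$. The increment $\chi(x+2\pi)-\chi(x)$ then takes all large values as $c$ varies. Choose it equal to $2\log\Lambda$, where $\Lambda+\Lambda^{-1}$ is a large integer. The map
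$$(x,y,z)\mapsto(x+2\pi,\ y/\Lambda,\ \Lambda z)$$
is an isometry. It preserves a lattice in the $(y,z)$ plane, since $\operatorname{diag}(\Lambda^{-1},\Lambda)$ is conjugate to an element of $SL_2(\mathbb Z)$. The quotient by this map and the lattice translations is a closed manifold $M$. We add a constant to $f_*$ so that $\int_Me^{-f_*}=1$.

*Step 2: reduction.* We look for solutions of (3.1) depending only on $(t,x)$. Set $p=f'-f_*'$ and $q=\theta'$, and take $\omega t$ as the time variable. Differentiating (3.1) in $x$ gives
$$\omega\partial_tp-\mathcal A_1q+(pq)'=0,\qquad\omega\partial_tq-\mathcal A_2p+\tfrac12(q^2+\delta p^2)'=0.\tag{5.2}$$

Conversely, let $(p,q)$ solve (5.2) with zero spatial means. Recover $f$ by imposing $\int_Me^{-f}=1$, and let $\theta$ be a primitive of $q$. Both equations in (3.1) then hold up to functions of time. The first error vanishes, as one sees by integrating against $m$. The second is removed by adding a function of time to $\theta$.

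*Step 3: bifurcation.* Let $\mathcal X$ be the space of pairs $(p,q)$ of parabolic Hölder class $C^{2+1/2}$ on $\mathbb S\times\mathbb S$, with zero spatial means, $p$ even in $t$ and $q$ odd in $t$. Let $\mathcal Y$ be the corresponding $C^{1/2}$ space with the opposite parities. The left side of (5.2) defines a smooth map $\mathbb R\times\mathcal X\to\mathcal Y$. Let $\mathcal L$ be its derivative in $(p,q)$ at $(\omega_0,0)$.

If we replace $\mathcal A_i$ by $\partial_x^2$, we obtain backward and forward heat operators acting on $p\mp q$, and hence an isomorphism. The difference is compact. So $\mathcal L$ is Fredholm of index zero.

A mode $(p_j\cos jt,q_j\sin jt)$ with $j\ge1$ belongs to $\ker\mathcal L$ exactly when
$$\mathcal A_1q_j=-j\omega_0p_j,\qquad\mathcal A_2p_j=j\omega_0q_j.$$
The mode $j=0$ contributes nothing, since $\mathcal A_2$ is invertible. By Lemma 5.2, the kernel is spanned by a single vector $z_0=(p_1\cos t,q_1\sin t)$.

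Suppose that $\partial_tz_0$ belongs to the range of $\mathcal L$. Taking the first Fourier mode gives functions $\tilde p,\tilde q$ with
$$\omega_0\tilde p+\mathcal A_1\tilde q=p_1,\qquad\omega_0\tilde q-\mathcal A_2\tilde p=q_1.$$
Hence $(\mathcal A_1\mathcal A_2+\omega_0^2)\tilde p=2\omega_0p_1$, which contradicts algebraic simplicity.

We have checked the hypotheses of the Crandall–Rabinowitz theorem [CR71]: index zero, a one-dimensional kernel, and transversality. It provides solutions of (5.2) with $\omega=\omega_0+o(1)$ and $(p,q)=\epsilon z_0+o(\epsilon)$ as $\epsilon\to0$. They are smooth by bootstrap, and they depend on time when $\epsilon\ne0$ is small. ∎

**Remark.** For a monotone coupling, the Lasry–Lions identity, integrated over one period, shows that every periodic solution is stationary. Theorem 5.3 therefore shows that the curvature coupling is not monotone in general. It also shows that the stationary game does not always describe the long-time behaviour of the network.

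## Appendix: Ollivier curvature with a non-uniform density

Let $f=-\log m$, and let $m_x$ be the normalized restriction of $m$ to $B_\varepsilon(x)$. All errors below depend only on $M$ and a bound for $\|f\|_{C^4}$. The following expansion is due to Ollivier [O09] for constant $m$, and to Arnaudon, Li and Petko [ALP23] in general. We include a proof because we need its uniformity.

**Lemma A.1.** *If $y=\exp_x(\ell e)$ with $|e|=1$ and $0\le\ell\le\varepsilon$, then*
$$\ell\big(\ell-\mathcal W_1(m_x,m_y)\big)=\frac{\varepsilon^2\ell^2}{2(d+2)}\operatorname{Ric}^m_x(e,e)+O(\varepsilon^5).$$

*Proof.* Let $\varphi$ be the signed distance, near $x$, to the hypersurface $\exp_x(e^\perp)$. It is uniformly smooth, with $|\nabla\varphi|=1$, $\nabla\varphi(x)=e$ and $\nabla^2\varphi(x)=0$. Taylor expansion in normal coordinates gives, for $z=x$ and $z=y$,
$$\int\varphi\,dm_z=\varphi(z)+\frac{\varepsilon^2}{2(d+2)}\big(\Delta\varphi-2\nabla f\cdot\nabla\varphi\big)(z)+O(\varepsilon^4).$$
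By Bochner's formula, the derivative of $\Delta\varphi-2\nabla f\cdot\nabla\varphi$ at $x$ in the direction $e$ is $-\operatorname{Ric}^m_x(e,e)$. Hence
$$\int\varphi\,d(m_y-m_x)=\ell-\frac{\varepsilon^2\ell}{2(d+2)}\operatorname{Ric}_x^m(e,e)+O(\varepsilon^4).\tag{A.1}$$
The left side is at most $\mathcal W_1(m_x,m_y)$. It remains to find a coupling which almost attains it.

Let $\Psi(z)=\exp_z(\ell\nabla\varphi(z))$. Let $\Pi:B_\varepsilon(x)\to B_\varepsilon(y)$ be $\exp_x^{-1}$, followed by parallel transport and by $\exp_y$. These smooth maps agree when $\ell=0$ and when $z=x$. Their derivatives at $x$ differ by $O(\ell^2)$, by the Jacobi equation and $\nabla^2\varphi(x)=0$. Thus $\operatorname{dist}(\Pi z,\Psi z)=O(\varepsilon^3)$.

The Jacobian of $\Pi$ is $1+O(\varepsilon^2)$, and $f\circ\Pi-f$ has oscillation $O(\varepsilon^2)$. So $\Pi_\#m_x$ has density $1+O(\varepsilon^2)$ with respect to $m_y$. The Benamou–Brenier formula along the linear interpolation, together with the Poincaré inequality on $B_\varepsilon(y)$, gives $\mathcal W_2(\Pi_\#m_x,m_y)\le C\varepsilon^3$. We therefore have a coupling $(Z,Z')$ of $m_x$ and $m_y$ with
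$$\mathbb E\operatorname{dist}(Z',\Psi Z)^2\le C\varepsilon^6.$$

The function $z'\mapsto\frac12\operatorname{dist}(z,z')^2-\ell\varphi(z')$ has bounded Hessian and a critical point at $\Psi z$. Since $\varphi(\Psi z)=\varphi(z)+\ell$, we obtain
$$\ell\operatorname{dist}(z,z')\le\tfrac12\ell^2+\tfrac12\operatorname{dist}(z,z')^2\le\ell\big(\varphi(z')-\varphi(z)\big)+C\operatorname{dist}(z',\Psi z)^2.$$
Taking expectations gives $\ell\,\mathcal W_1(m_x,m_y)=\ell\int\varphi\,d(m_y-m_x)+O(\varepsilon^6)$. We conclude with (A.1). ∎

*Proof of Proposition 2.2.* Partition $M$ into cells of diameter at most $\varepsilon^4$ and volume at least $c\varepsilon^{4d}$. By Chernoff's inequality, outside an event of probability $C\varepsilon^{-4d}e^{-c/\varepsilon}$, every cell $Q$ contains $(1+O(\varepsilon^3))N\int_Qm$ sample points. This remains true after adding an arbitrary point $x_1=x$, because $N\int_Qm\ge c\varepsilon^{-7}$. The exceptional event contributes $O(\varepsilon)$ to the expectation, since $|K_1|\le C\varepsilon^{-2}$. We work on its complement.

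The cells meeting the boundary of a ball of radius $\varepsilon$ carry a fraction $O(\varepsilon^3)$ of its mass. Matching masses inside each of the other cells gives
$$\mathcal W_1(\pi_j,m_{x_j})\le C\varepsilon^4\quad\text{for all }j.$$

If two nodes are at distance at most $3\varepsilon$, divide their geodesic into four equal parts and move each division point to a node in its cell. This shows that their graph distance exceeds their Riemannian distance by at most $6\varepsilon^4$. Consequently, for $j\in\mathcal N_1$,
$$\mathcal W_1^G(\pi_1,\pi_j)=\mathcal W_1(m_x,m_{x_j})+O(\varepsilon^4).$$
Lemma A.1 now gives
$$d_{1j}^2\kappa_{1j}=\frac{\varepsilon^2}{2(d+2)}\operatorname{Ric}^m_x\big(\exp_x^{-1}x_j,\exp_x^{-1}x_j\big)+O(\varepsilon^5).$$
The quadratic form in this expression is $C\varepsilon$-Lipschitz on $B_\varepsilon(x)$. Its average against $m_x$, and hence against $\pi_1$, is $\frac{\varepsilon^2}{d+2}R^m(x)+O(\varepsilon^3)$. Thus $K_1=R^m(x)+O(\varepsilon)$, uniformly in $x$. ∎
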